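# Checking local optimality in multiset graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the local maximizers of the quadratic program of Hager and Krylyuk for partitioning $n$ vertices into $k$ sets. Under their assumption $a_{ii}+a_{jj}\ge 2a_{ij}$, a first-order point is a local maximizer exactly when certain inequalities hold, each involving four weights. The resulting test takes $O(kn^3)$ arithmetic operations, whereas the earlier criterion ranges over a family of matrices whose size can be exponential in $k$. If the assumption fails for a single pair of vertices and $k$ is part of the input, then deciding local optimality is coNP-complete.

**Key words:** Graph partitioning, quadratic programming, optimality conditions, copositivity, computational complexity

**AMS(MOS) subject classifications:** 90C35, 90C20, 90C46, 90C60

## 1. Introduction

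The multiset graph partitioning problem asks for a division of the vertices $1,\dots,n$ of a weighted graph into $k$ sets of prescribed positive sizes $m_1,\dots,m_k$, so that the edges joining different sets have the least total weight. Write $\mathbf A_0$ for the symmetric matrix of edge weights. Its diagonal is zero, and its other entries may have either sign. Hager and Krylyuk [9, 10] add a diagonal matrix $\mathbf D$, put $\mathbf A=\mathbf A_0+\mathbf D$, and study the following program in an $n$ by $k$ matrix $\mathbf X$:

$$
\text{maximize } \operatorname{trace}\mathbf X^\top\mathbf A\mathbf X
\quad\text{subject to}\quad \mathbf{X1}=\mathbf 1,\quad \mathbf X^\top\mathbf 1=\mathbf m,\quad \mathbf X\ge\mathbf 0. \tag{1}
$$

The feasible 0/1 matrices represent partitions, with $x_{ic}=1$ when vertex $i$ lies in set $c$. If $\mathbf D$ is chosen so that

$$
a_{ii}+a_{jj}\ge 2a_{ij}\quad\text{for all } i,j, \tag{2}
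$$

then the optimal partitions solve (1). For an unweighted graph one can take $\mathbf D=\mathbf I$.

Assuming (2), Theorem 2.1 of [10] characterizes the local maximizers of (1), which are called local minimizers there. Besides the first-order conditions, it imposes an inequality on every pair of matrices from a family of *path matrices*. This family is large. At a partition into equal sets it can have $(k-1)!\,(n/k)^k$ members or more, so a direct check takes time exponential in $k$.

In this paper we remove the exponential dependence. To each set $c$ we attach a collection $\mathscr R_c$ of vertex pairs, which is found by graph search. Under (2), we prove that a first-order point is a local maximizer if and only if

$$
a_{ip}+a_{jq}\le a_{iq}+a_{jp}\quad\text{for all } c \text{ and all } (i,j),(p,q)\in\mathscr R_c. \tag{3}
$$

This leads to an algorithm that, in $O(kn^3)$ arithmetic operations, either certifies a feasible point as a local maximizer or returns an ascent direction. The point may be fractional. For unweighted graphs, repeated use of the algorithm finds a local maximizer in polynomial time. The characterization comes with an explicit radius of optimality. It also holds with capacities, bounds on the set sizes, linear terms, and weights that depend on the set, under the corresponding form of (2).

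We then show that the assumptions cannot be dropped. When $k$ is part of the input, deciding local optimality is coNP-complete if just one pair of vertices violates (2). It is also coNP-hard for general quadratic objectives that are convex along the edges of the feasible set.

Local optimality in quadratic programming reduces to a copositivity condition [4, 6]. In general it is NP-hard both to check local optimality [14, 15] and to find a local optimum [1]. For two sets, easily checked conditions on pairs of vertices appear in [9, 11]. Apart from [10], the closest work is that of Hager and Hungerford [8], who treat edge-convex quadratics over polyhedra. Their conditions run over the edge directions of the polyhedron. They give a polynomial test when there are polynomially many such directions, as for a box with a fixed number of further constraints. The feasible set of (1) can have exponentially many edge directions, and we know of no earlier test for (1) that is polynomial in both $n$ and $k$.

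We use standard network flow tools [2]. Our cycles are the cyclic transfers of Thompson and Orlin [16], which extend the exchanges of Kernighan and Lin [12], and (3) is an inequality of Monge type [5]. The fact that simultaneous moves interact only through shared sets is also used in [13], for a discrete neighborhood in $k$-means clustering.

## 2. Local optimality conditions

We work with the following extension of (1), in which $\mathbf x_c$ is column $c$ of $\mathbf X$:

$$
\begin{aligned}
&\text{maximize } f(\mathbf X)=\sum_{c=1}^k\left(\mathbf x_c^\top\mathbf A^c\mathbf x_c+\mathbf h_c^\top\mathbf x_c\right)\\
&\text{subject to } \mathbf{X1}=\mathbf w,\quad \mathbf X^\top\mathbf 1=\mathbf m,\quad \mathbf 0\le\mathbf X\le\mathbf U.
\end{aligned}\tag{4}
$$

The matrices $\mathbf A^1,\dots,\mathbf A^k$ are symmetric, and entries of $\mathbf U$ may be infinite. In (1) they all are. Assumption (2) becomes

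$$
\delta^c_{ij}:=a^c_{ii}+a^c_{jj}-2a^c_{ij}\ge0\quad\text{for all } i,j,c. \tag{5}
$$

Size bounds $l_c\le\mathbf 1^\top\mathbf x_c\le m_c$ fit this form if we add a slack row with capacities $m_c-l_c$ and border each $\mathbf A^c$ with zeros. Then (5) also requires a nonnegative diagonal, as in [11].

The first-order conditions at a feasible $\mathbf X$ ask for multipliers $\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\omega$ with

$$
\nabla f(\mathbf X)+\boldsymbol\lambda\mathbf 1^\top+\mathbf 1\boldsymbol\mu^\top+\boldsymbol\omega=\mathbf 0,\qquad
\omega_{ic}\ge0\text{ if }x_{ic}<u_{ic},\qquad \omega_{ic}\le0\text{ if }x_{ic}>0. \tag{6}
$$

Put $b(\mathbf Y,\mathbf Z)=\sum_c\mathbf y_c^\top\mathbf A^c\mathbf z_c$, and let a dot denote the entrywise inner product. If (6) holds and $\mathbf Y$ has zero row and column sums, then

$$
f(\mathbf X+\mathbf Y)=f(\mathbf X)-\boldsymbol\omega\cdot\mathbf Y+b(\mathbf Y,\mathbf Y). \tag{7}
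$$

The *residual digraph* of $\mathbf X$ has one node for each row and one for each column. It has an arc $i\to c$ when $x_{ic}<u_{ic}$, and an arc $c\to i$ when $x_{ic}>0$. A *cycle* of this digraph will always mean a simple directed cycle with at least four nodes. Its *path matrix* $\mathbf P$ has $(i,c)$ entry $+1$ for each of its arcs $i\to c$, entry $-1$ for each of its arcs $c\to i$, and zeros elsewhere. The point $\mathbf X+\alpha\mathbf P$ is feasible for small $\alpha>0$.

Suppose that (6) holds. An arc between $i$ and $c$ is *tight* if $\omega_{ic}=0$. The tight arcs form a digraph $\Gamma$, and its cycles are the *tight cycles*. For any cycle, $-\nabla f(\mathbf X)\cdot\mathbf P=\boldsymbol\omega\cdot\mathbf P$ is the sum of $|\omega_{ic}|$ over its arcs. Hence the tight cycles do not depend on the choice of multipliers. The *exchange pairs* of column $c$ form the set

$$
\mathscr R_c=\{(i,j): \text{some tight cycle contains } i\to c\to j\}.
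$$

Equivalently, $(i,j)\in\mathscr R_c$ when $i\ne j$, the arcs $i\to c$ and $c\to j$ are in $\Gamma$, and $i$ can be reached from $j$ in $\Gamma-c$.

Finally, let $\|\mathbf Y\|_1=\sum_{i,c}|y_{ic}|$. Let $\beta$ be the largest difference between two entries of the same matrix $\mathbf A^c$. Let $\gamma$ be the smallest nonzero $|\omega_{ic}|$, with $\gamma=\infty$ if $\boldsymbol\omega=\mathbf 0$.

**Theorem 2.1.** *Assume (5), and let $\mathbf X$ be feasible in (4). Then $\mathbf X$ is a local maximizer if and only if both of the following hold:*

(P1) *The system (6) has a solution.*

(M) $a^c_{ip}+a^c_{jq}\le a^c_{iq}+a^c_{jp}$ *for every column $c$ and all $(i,j),(p,q)\in\mathscr R_c$, not necessarily distinct.*

*Moreover:*

(a) *If (P1) and (M) hold, then $f(\mathbf X')\le f(\mathbf X)$ for every feasible $\mathbf X'$ with $2\beta\|\mathbf X'-\mathbf X\|_1\le\gamma$.*

(b) *If (P1) holds and (M) fails, then there is a $\mathbf Y$ with $f(\mathbf X+\alpha\mathbf Y)>f(\mathbf X)$ for all $\alpha>0$, where $\mathbf Y$ is either the path matrix of a tight cycle, or the sum of the path matrices of two tight cycles that share one column and no other node.*

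For comparison, condition (P2) of [10] says that $b(\mathbf P,\mathbf P)=0$ and $b(\mathbf P,\mathbf P')\le0$ for the path matrices of all tight cycles $C$ and $C'$. Writing $\mathbf e_i$ for the unit vectors, we have

$$
b(\mathbf P,\mathbf P')=\sum_{c}(\mathbf e_i-\mathbf e_j)^\top\mathbf A^c(\mathbf e_p-\mathbf e_q), \tag{8}
$$

where the sum is over the columns common to the two cycles, with $i\to c\to j$ on $C$ and $p\to c\to q$ on $C'$. Each term satisfies

$$
(\mathbf e_i-\mathbf e_j)^\top\mathbf A^c(\mathbf e_p-\mathbf e_q)
=a^c_{ip}+a^c_{jq}-a^c_{iq}-a^c_{jp}
=\tfrac12\left(\delta^c_{iq}+\delta^c_{jp}-\delta^c_{ip}-\delta^c_{jq}\right). \tag{9}
$$

The theorem therefore says that at a local maximizer every term of (8) is nonpositive on its own.

The proof uses two lemmas. The first is a quantitative form of the sufficiency argument in [10], and it does not require (5).

**Lemma 2.2.** *Suppose that $\mathbf X$ is feasible, that (6) holds, and that $b(\mathbf P,\mathbf P')\le0$ whenever $\mathbf P$ and $\mathbf P'$ are path matrices of tight cycles, possibly equal. Then $f(\mathbf X')\le f(\mathbf X)$ for every feasible $\mathbf X'$ with $2\beta\|\mathbf X'-\mathbf X\|_1\le\gamma$.*

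*Proof.* Let $\mathbf Y=\mathbf X'-\mathbf X\ne\mathbf 0$. Its row and column sums vanish. By flow decomposition [10, Lemma 2.2], $\mathbf Y=\sum_l\alpha_l\mathbf P_l$, where $\alpha_l>0$ and each $\mathbf P_l$ is a path matrix whose nonzero entries have the same sign as the corresponding entries of $\mathbf Y$. Since $\mathbf X'$ is feasible, each $\mathbf P_l$ comes from a cycle of the residual digraph.

Write $\mathbf Y=\mathbf Y_0+\mathbf Y_1$, where $\mathbf Y_0$ collects the terms from tight cycles, and let $\sigma$ be the sum of the coefficients of the other terms. By hypothesis $b(\mathbf Y_0,\mathbf Y_0)\le0$. If $\sigma=0$, the claim follows from (7).

Otherwise $\gamma$ is finite and $\boldsymbol\omega\cdot\mathbf Y\ge\gamma\sigma$. Every nonzero column of a path matrix has the form $\mathbf e_i-\mathbf e_j$, so $|b(\mathbf P_l,\mathbf Z)|\le\beta\|\mathbf Z\|_1$ for all $\mathbf Z$. The agreement of signs gives $\|\mathbf Y_0\|_1\le\|\mathbf Y\|_1$. Hence

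$$
b(\mathbf Y,\mathbf Y)=b(\mathbf Y_0,\mathbf Y_0)+b(\mathbf Y_1,\mathbf Y+\mathbf Y_0)\le2\beta\sigma\|\mathbf Y\|_1 .
$$

By (7), $f(\mathbf X')-f(\mathbf X)\le\sigma(2\beta\|\mathbf Y\|_1-\gamma)\le0$. □

The second lemma shows that two cycles which meet twice can be spliced.

**Lemma 2.3.** *Let $C$ and $C'$ be tight cycles containing $i\to c\to j$ and $p\to c\to q$, respectively. If they share a node other than $c$, then $i=q$ or $(i,q)\in\mathscr R_c$, and likewise $p=j$ or $(p,j)\in\mathscr R_c$.*

*Proof.* Let $v\ne c$ be a common node. Deleting $c$ turns $C$ into a path from $j$ to $i$, and $C'$ into a path from $q$ to $p$. Both paths contain $v$. Follow the second from $q$ to $v$, and then the first from $v$ to $i$. This shows that $i$ can be reached from $q$ in $\Gamma-c$. Since $i\to c$ and $c\to q$ are tight, the first assertion follows. The second is symmetric. □

*Proof of Theorem 2.1.* Suppose that (P1) and (M) hold. By (9), every term of (8) is nonpositive for tight cycles. Lemma 2.2 gives (a), so $\mathbf X$ is a local maximizer.

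Conversely, every local maximizer satisfies (P1), because the constraints are linear. The direction in (b) is feasible for small $\alpha>0$, so it remains only to prove (b). By (7), it suffices to find $\mathbf Y$ of the stated form with $b(\mathbf Y,\mathbf Y)>0$. By (8), for the path matrix $\mathbf P$ of a cycle, $b(\mathbf P,\mathbf P)$ is the sum of $\delta^c_{ij}$ over the segments $i\to c\to j$ of the cycle.

First suppose that $\delta^c_{ij}>0$ for some $c$ and some $(i,j)\in\mathscr R_c$. Take a tight cycle through $i\to c\to j$. By (5), its path matrix has $b(\mathbf P,\mathbf P)>0$, and we put $\mathbf Y=\mathbf P$.

In the remaining case,

$$
\delta^c_{ij}=0\quad\text{for every } c \text{ and every }(i,j)\in\mathscr R_c, \tag{10}
$$

so $b(\mathbf P,\mathbf P)=0$ for every tight cycle. Let $(i,j),(p,q)\in\mathscr R_c$ violate (M), so that the quantity (9) is positive. Choose any tight cycles $C$ through $i\to c\to j$ and $C'$ through $p\to c\to q$.

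If these cycles shared a node other than $c$, then Lemma 2.3 and (10) would give $\delta^c_{iq}=\delta^c_{jp}=0$. The quantity (9) would equal $-\frac12(\delta^c_{ip}+\delta^c_{jq})$, which is nonpositive by (5). This is a contradiction, so $c$ is their only common node. The sum (8) thus consists of one positive term, and $\mathbf Y=\mathbf P+\mathbf P'$ satisfies $b(\mathbf Y,\mathbf Y)=2b(\mathbf P,\mathbf P')>0$. □

Taking $(p,q)=(i,j)$ shows that, under (5), condition (M) implies (10). When $k=2$, any two cycles share both columns, and the proof shows that (M) and (10) are equivalent. This explains why the two-set conditions of [9, 11] involve only pairs of vertices.

Condition (M) consists of at most $kn^4$ inequalities. Two observations reduce the work further. First, for distinct columns $c$ and $d$, define

$$
\begin{aligned}
I_{cd}&=\{p: d\to p\text{ and }p\to c\text{ are arcs of }\Gamma\},\\
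J_{cd}&=\{q: c\to q\text{ is an arc of }\Gamma,\text{ and } d \text{ can be reached from } q\text{ in }\Gamma-c\}.
\end{aligned}
$$

Every $(p,q)\in I_{cd}\times J_{cd}$ with $p\ne q$ lies in $\mathscr R_c$. Every $(p,q)\in\mathscr R_c$ arises in this way, with $d$ the last column on a path from $q$ to $p$ in $\Gamma-c$. The inequality in (M) is trivial when $p=q$. Therefore a fixed pair $(i,j)$ satisfies it for all $(p,q)\in\mathscr R_c$ if and only if

$$
\max_{p\in I_{cd}}\left(a^c_{ip}-a^c_{jp}\right)+\max_{q\in J_{cd}}\left(a^c_{jq}-a^c_{iq}\right)\le0\quad\text{for all }d\ne c, \tag{11}
$$

where an empty maximum is $-\infty$.

Second, only some of the pairs $(i,j)$ need to be tested. Call an entry *free* if $0<x_{jc}<u_{jc}$. Both arcs of a free entry are tight. Regard the free entries as the edges of an undirected bipartite graph, and let $T$ consist of a spanning tree of each component. For each tight arc $c\to j$, define a row $\rho_c(j)$ as follows. If $(j,c)$ is free, $\rho_c(j)$ is the neighbor of $c$ on the path in $T$ from $c$ to $j$. Otherwise $\rho_c(j)=j$. Put

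$$
\mathscr R'_c=\{(i,j)\in\mathscr R_c:\rho_c(j)=j\}\ \cup\ \{(\rho_c(j),j):\rho_c(j)\ne j\}.
$$

**Algorithm 1** (Given a feasible $\mathbf X$, certify local optimality or find an ascent direction)

0. Let $\mathbf G=\nabla f(\mathbf X)$. Give each residual arc $i\to c$ the length $-g_{ic}$, and each residual arc $c\to i$ the length $g_{ic}$.
1. Run the Bellman–Ford algorithm from a new root joined to every node by an arc of length zero. If it finds a negative cycle, return its path matrix.
2. Otherwise let $\pi$ denote the distances from the root, and set $\omega_{ic}=\pi_i-\pi_c-g_{ic}$.
3. For each column $c$ and row $j$, find the nodes reachable from $j$ in $\Gamma-c$. Form $\mathscr R_c$, $\mathscr R'_c$, $I_{cd}$ and $J_{cd}$.
4. If (11) holds for every $c$ and every $(i,j)\in\mathscr R'_c$, report that $\mathbf X$ is a local maximizer.
5. Otherwise return the direction constructed in the proof of Theorem 2.1(b).

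**end Algorithm 1**

**Theorem 2.4.** *Assume (5) and $k\le n$. Let $\mathbf X$ be feasible in (4), and let $\tau$ be the number of entries with $0<x_{ic}=u_{ic}$. Algorithm 1 is correct and uses $O(kn^2(n+\tau))$ arithmetic operations and comparisons. For problem (1), this is $O(kn^3)$.*

*Proof.* Two opposite arcs have total length zero. A simple negative cycle therefore has at least four nodes, and its path matrix satisfies $\mathbf G\cdot\mathbf P>0$. If there is no negative cycle, the shortest path inequalities give (6) with $\lambda_i=-\pi_i$ and $\mu_c=\pi_c$.

Next we show that step 4 decides (M). Suppose that $j'=\rho_c(j)\ne j$. The entry $(j',c)$ is an edge of $T$, so $\rho_c(j')=j'$. The rows $j$ and $j'$ can be reached from each other in $\Gamma-c$ along $T$. Hence $(j',j)\in\mathscr R_c$, which proves that $\mathscr R'_c\subset\mathscr R_c$. Also, if $(i,j)\in\mathscr R_c$, then either $i=j'$ or $(i,j')\in\mathscr R'_c$, and

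$$
\mathbf e_i-\mathbf e_j=(\mathbf e_i-\mathbf e_{j'})+(\mathbf e_{j'}-\mathbf e_j).
$$

The quantity (9) is linear in $\mathbf e_i-\mathbf e_j$. It is thus enough to test the pairs in $\mathscr R'_c$ against those in $\mathscr R_c$, and this is what (11) does. If (11) fails, the maximizing indices give a violation of (M). Correctness now follows from Theorem 2.1.

The digraph has $O(n)$ nodes and $O(nk)$ arcs. Steps 0–2 and step 5 cost $O(kn^2)$, and step 3 costs $O(k^2n^2)$. If $\rho_c(j)=j$, then $(j,c)$ is either an edge of $T$ or one of the $\tau$ entries at a positive upper bound. Consequently

$$
\sum_c|\mathscr R'_c|\le n(n+k-1+\tau)+nk=O(n(n+\tau)).
$$

Testing (11) for one pair costs $O(nk)$, and the bound follows. □

For fixed $c$ and $d$, each maximum in (11), taken for all $(i,j)$ at once, is a $(\max,+)$ matrix product. The test can therefore also be carried out with $2k(k-1)$ such products and $O(k^2n^2)$ further operations. Each product is an all-pairs shortest path problem on a three-layer digraph. Alman and Vassilevska Williams [3] solve that problem in $O(n^{2.9995})$ time for polynomially bounded integer weights. For such weights and fixed $k$, their algorithm makes our test subcubic.

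**Corollary 2.5.** *Consider (1) under assumption (2).*

(a) *Suppose that $\mathbf A_0$ is an integer matrix, and let $W=\sum_{i<j}|a_{ij}|$. Starting from any partition, $O((W+1)kn^3)$ operations produce a partition that is a local maximizer of (1) and whose cut weight is no larger.*

(b) *Suppose that the graph is unweighted and $\mathbf D=\mathbf I$. Then every 0/1 local maximizer $\mathbf X$ is optimal among the feasible $\mathbf X'$ with $\|\mathbf X'-\mathbf X\|_1\le1$.*

*Proof.* At a 0/1 point, the only arc entering a row comes from the set that contains that vertex. Adding the path matrix of a cycle therefore moves each vertex on the cycle to another set and gives a partition. The same holds for two cycles without a common row.

If Algorithm 1 returns $\mathbf Y$, then $f(\mathbf X+\mathbf Y)>f(\mathbf X)$. In step 1 this holds because $\mathbf G\cdot\mathbf Y>0$ and $b(\mathbf Y,\mathbf Y)\ge0$. In step 5 it follows from Theorem 2.1(b). On partitions, $f$ is a constant minus twice the cut weight, and the cut weight is an integer in an interval of length $W$. So $\mathbf X$ can be replaced by $\mathbf X+\mathbf Y$ at most $W$ times, which proves (a).

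In (b), we have $\beta\le1$, and $\mathbf G=2\mathbf{AX}$ has even integer entries. The multipliers in step 2 are then even integers, so $\gamma\ge2$. Apply Theorem 2.1(a). □

A small example shows that (10) cannot replace (M) once $k\ge3$. Take the path on the vertices $1,2,3,4$ with $a_{12}=a_{34}=2$ and $a_{23}=1$. Let $\mathbf D=2\mathbf I$, and consider the partition $\{1,4\},\{2\},\{3\}$. Then

$$
\mathbf{AX}=\begin{pmatrix}2&2&0\\2&2&1\\2&1&2\\2&0&2\end{pmatrix},
$$

and (6) holds with $\boldsymbol\mu=\mathbf 0$ and all $\lambda_i=-4$. There are two tight cycles. One exchanges vertices 1 and 2, and the other exchanges vertices 3 and 4. Condition (10) holds, and either exchange leaves the cut weight at 5. However, $\mathscr R_1=\{(2,1),(3,4)\}$ and $a_{23}+a_{14}>a_{24}+a_{13}$, so (M) fails. Making both exchanges lowers the cut weight to 4.

## 3. Hardness results

Our reductions rest on a construction that prescribes the tight cycles together with the weights on them. Since it produces instances of (1), we drop the superscript $c$.

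**Lemma 3.1.** *Let $E$ be a finite set. For each $e\in E$, let a column $\kappa(e)\in\{1,\dots,k\}$ and a set $N(e)$ of other columns be given. Let $(\theta_{ee'})$ be a symmetric integer matrix on $E$ with zero diagonal. Put $n=|E|+k$, $L=\sum_{e,e'}|\theta_{ee'}|$ and $M=n(2L+1)$. In $O(n^2)$ operations one can construct an instance of (1), with nonnegative integer weights at most $2M$, and a partition $\mathbf X$ satisfying (P1), such that:*

(i) *$a_{ee'}=M-\theta_{ee'}$ and $\delta_{ee'}=2\theta_{ee'}$ for $e,e'\in E$, and $\delta_{ij}\ge0$ for all other pairs of vertices;*

(ii) *the tight cycles are the cycles formed by the arcs $\kappa(e)\to e$ and $e\to c$, for $e\in E$ and $c\in N(e)$.*

*Proof.* Add vertices $v_1,\dots,v_k$ to $E$. Let $\mathbf X$ place $e$ in set $\kappa(e)$ and $v_c$ in set $c$, and let $\mathbf m=\mathbf X^\top\mathbf 1$. Put $\eta_{ec}=0$ if $c\in\{\kappa(e)\}\cup N(e)$, and $\eta_{ec}=1$ otherwise. Extend $\theta$ to a symmetric matrix $\boldsymbol\Theta$ with zero diagonal by

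$$
\theta_{ev_c}=L+\eta_{ec}-\sum_{e':\,\kappa(e')=c}\theta_{ee'},\qquad \theta_{v_cv_d}=M\quad(c\ne d).
$$

Then $0\le\theta_{ev_c}\le2L+1$. The matrix $\mathbf A=M\mathbf 1\mathbf 1^\top-\boldsymbol\Theta$ has entries in $[0,2M]$ and satisfies (i).

We have $(\boldsymbol\Theta\mathbf X)_{ec}=L+\eta_{ec}$, and $(\boldsymbol\Theta\mathbf X)_{v_cc}<M\le(\boldsymbol\Theta\mathbf X)_{v_cd}$ for $d\ne c$. Take $\boldsymbol\mu=-2M\mathbf m$ and $\lambda_i=2\min_c(\boldsymbol\Theta\mathbf X)_{ic}$. Then $\boldsymbol\omega=2\boldsymbol\Theta\mathbf X-\boldsymbol\lambda\mathbf 1^\top$ satisfies (6). It vanishes exactly at the entries $(v_c,c)$ and the entries $(e,c)$ with $\eta_{ec}=0$.

The row $v_c$ has only one neighbor in $\Gamma$, so it lies on no tight cycle. The arc $e\to\kappa(e)$ lies on no cycle, because the only arc entering $e$ comes from $\kappa(e)$. This proves (ii). □

**Theorem 3.2.** *With $k$ part of the input, it is coNP-complete to decide whether a given partition is a local maximizer of (1). This remains true when the weights are polynomially bounded nonnegative integers and (2) fails for exactly one unordered pair of vertices.*

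*Proof.* Condition (P1) can be checked in polynomial time. A point satisfying it is a local maximizer if and only if $b(\mathbf Y,\mathbf Y)\le0$ on the polyhedral cone of feasible directions with $\boldsymbol\omega\cdot\mathbf Y=0$ [4, 6]. A rational quadratic attains its maximum over a rational polytope at a point of polynomial size [17]. Intersecting the cone with the cube $|y_{ic}|\le1$ shows that the problem is in coNP.

Given a digraph $F$ and distinct nodes $s$ and $t$, it is NP-complete to decide whether some simple directed cycle contains both [7]. We may assume that $F$ has no loops or parallel arcs. Form $H$ from $F$ by adding a node $r$ and the arcs $e^+=(r,s)$ and $e^-=(t,r)$.

Apply Lemma 3.1 with the nodes of $H$ as the columns and the arcs of $H$ as $E$. Let $\kappa(e)$ be the tail of $e$, and let $N(e)$ consist of its head. Up to symmetry, the nonzero values of $\theta$ on $E$ are

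$$
\begin{aligned}
\theta_{ee'}&=1 &&\text{for distinct arcs } e,e' \text{ of } F \text{ with the same tail},\\
\theta_{e^+e}&=1 &&\text{for arcs } e \text{ of } F \text{ with tail } s,\\
\theta_{e^+e^-}&=-1.
\end{aligned}
$$

Only the pair $\{e^+,e^-\}$ violates (2).

The tight cycles correspond to the simple directed cycles $C$ of $H$. For $e\in C$, row $e$ of the path matrix is the vector $\boldsymbol\chi_e$ with $+1$ at the head of $e$ and $-1$ at its tail. The other rows are zero. Since the column sums vanish, two cycles $C$ and $C'$ give

$$
\begin{aligned}
b(\mathbf P,\mathbf P')&=-\sum_{e\in C,\ e'\in C'}\theta_{ee'}\,\boldsymbol\chi_e\cdot\boldsymbol\chi_{e'}\\
&=[r\in C][s\in C']+[r\in C'][s\in C]-2[r\in C][r\in C']-\nu(C,C').
\end{aligned}
$$

Here a bracket is 1 or 0 according as the statement in it is true or false, and $\nu(C,C')$ counts the pairs $e\in C$, $e'\in C'$ of distinct arcs of $F$ with the same tail.

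Every cycle through $r$ contains $s$. So if $r$ lies on both cycles or on neither, then $b(\mathbf P,\mathbf P')=-\nu(C,C')\le0$. In particular, $b(\mathbf P,\mathbf P)=0$. In the remaining case we may assume that $C'$ is a cycle of $F$, and then $b(\mathbf P,\mathbf P')$ equals

$$
[r\in C][s\in C']-\nu(C,C'). \tag{12}
$$

If (12) is positive, then $r\in C$, $s\in C'$ and $\nu(C,C')=0$. Starting at $s$, the cycle $C'$ must then use the same arcs as $C$ until $C$ reaches $t$. Hence $C'$ contains both $s$ and $t$. Conversely, suppose that a cycle $C'$ of $F$ contains $s$ and $t$. Let $C$ consist of its segment from $s$ to $t$, followed by $e^-$ and $e^+$. Then (12) equals 1.

If $F$ has no cycle through $s$ and $t$, Lemma 2.2 now shows that $\mathbf X$ is a local maximizer. If it has one, then $b(\mathbf P+\mathbf P',\mathbf P+\mathbf P')=2$ for the two cycles just described, and by (7) $\mathbf X$ is not a local maximizer. □

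Assumption (2) makes $f$ convex along every path matrix, and hence along every edge of the feasible set. A variant of the last proof shows that this convexity alone does not give a polynomial test, unless P = NP.

**Corollary 3.3.** *With $k$ part of the input, it is coNP-hard to decide whether a partition is a local maximizer, over the feasible set of (1), of a general quadratic function that is convex along every edge of that set.*

*Proof.* Let $F'$ be a disjoint copy of $F$. Apply Lemma 3.1 to $H\cup F'$, with $\kappa$ and $N$ as above and $\theta=0$, and keep only the feasible set, $\mathbf X$ and $\boldsymbol\omega$. For a matrix $\mathbf Y$, let $z_e$ be its entry in row $e$ and in the column of the head of $e$. Define a new objective by (7), with

$$
b(\mathbf Y,\mathbf Y)=z_{e^+}\sum_{e'}z_{e'}-\sum_{(e,e')}z_ez_{e'}+n^2\sum_{\omega_{ic}>0}y_{ic}^2 .
$$

The first sum is over the arcs leaving the copy of $s$. The second is over the pairs in which $e$ is an arc of $F$ and $e'$ is the copy of a different arc with the same tail.

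Every edge of the feasible set is parallel to a $\{0,\pm1\}$ matrix $\mathbf P$ supported on one undirected cycle of rows and columns. If $\mathbf P$ has a nonzero entry where $\omega_{ic}>0$, then the last term is at least $n^2$ and outweighs the others. Otherwise its columns all lie in $H$ or all lie in $F'$, and $b(\mathbf P,\mathbf P)=0$. Thus the objective is convex along edges.

Two tight cycles that are both in $H$, or both in $F'$, have $b(\mathbf P,\mathbf P')=0$. For $C$ in $H$ and $C'$ in $F'$, the value $2b(\mathbf P,\mathbf P')$ is (12). The proof of Lemma 2.2 applies to any symmetric bilinear form after the constant $\beta$ is enlarged. As before, $\mathbf X$ is therefore a local maximizer exactly when no cycle of $F$ contains $s$ and $t$. □

Our last result concerns the running time in Theorem 2.4. Consider a five-partite graph with parts $V_0,\dots,V_4$ of sizes $r,\ell,\ell,\ell r,\ell r$. The edges within $V_0\cup V_3\cup V_4$ carry integer weights of absolute value at most $K$. A *negative clique* is a clique with one node in each part whose triangle in $V_0\cup V_3\cup V_4$ has negative weight.

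**Theorem 3.4.** *From such a graph one can construct, in $O(n^2)$ operations, an instance of (1) satisfying (2), with $k=2\ell+1$ and $n=4\ell r+k$, and a partition that is a local maximizer if and only if there is no negative clique. The weights are integers bounded by a polynomial in $n$ and $K$.*

*Proof.* We apply Lemma 3.1. The columns are $0$ and the nodes of $V_1\cup V_2$. Let $E=E_1\cup E_2$, where

$$
E_1=(V_1\times V_0)\cup V_3,\qquad E_2=(V_2\times V_0)\cup V_4 .
$$

For a pair $e=(d,v)$, put $\kappa(e)=d$ and $N(e)=\{0\}$. For a node $e$ of $V_3$ (respectively $V_4$), put $\kappa(e)=0$ and let $N(e)$ be its set of neighbors in $V_1$ (respectively $V_2$). The tight cycles are exactly the cycles $0\to j\to d\to(d,v)\to0$ with $d\in N(j)$. Every exchange pair therefore lies within $E_1$ or within $E_2$, and only column 0 can have pairs of both kinds.

Let $\theta$ vanish within $E_1$ and within $E_2$. For $i=(d,v)\in V_1\times V_0$, $j\in V_3$, $p=(d',v')\in V_2\times V_0$ and $q\in V_4$, define

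$$
\begin{aligned}
\varphi_{ip}&=0&&\text{if } v=v' \text{ and } d,d',v \text{ are pairwise adjacent},\\
\varphi_{jq}&=\text{the weight of } jq&&\text{if } j \text{ and } q \text{ are adjacent},\\
\varphi_{iq}&=\text{the weight of } vq&&\text{if } q \text{ is adjacent to } d \text{ and } v,\\
\varphi_{jp}&=\text{the weight of } v'j&&\text{if } j \text{ is adjacent to } d' \text{ and } v',
\end{aligned}
$$

and let $\varphi$ equal $3K$ in all other cases. Set

$$
\theta_{ip}=3K+\varphi_{ip},\quad \theta_{jq}=3K+\varphi_{jq},\quad \theta_{iq}=3K-\varphi_{iq},\quad \theta_{jp}=3K-\varphi_{jp}.
$$

These numbers are nonnegative, so (2) holds.

Condition (M) can fail only at column 0, for pairs $(i,j)$ and $(p,q)$ as above with $j$ adjacent to $d$ and $q$ adjacent to $d'$. By Lemma 3.1(i), it fails for these pairs exactly when

$$
\varphi_{ip}+\varphi_{jq}+\varphi_{iq}+\varphi_{jp}<0 .
$$

Each term is at least $-K$, so the sum is nonnegative if any term equals $3K$. It is thus negative exactly when $v=v'$ and $v,d,d',j,q$ form a negative clique. The claim follows from Theorem 2.1. □

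Exhaustive search for a negative clique examines $\ell^4r^3=\Theta(kn^3)$ tuples. Any test that improves the order of Theorem 2.4 therefore also improves on exhaustive search for cliques. This is a reduction and not an unconditional lower bound.

When $\ell=1$ and the nodes of $V_1$ and $V_2$ are adjacent to all others, a negative clique is simply a negative triangle. Under (2), the test for three sets is thus at least as hard as detecting a negative triangle, and no harder than a constant number of $(\max,+)$ products. For two sets, steps 0–3 of Algorithm 1 and condition (10) decide local optimality in $O(n^2)$ operations.
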